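# Failure-Aware Distributed Submodular Maximization: Set Agreement Determines the Approximation Threshold of Large Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what unreliable communication costs a large robot team that maximizes a monotone submodular function. We consider $n$ robots that broadcast to one another. Each misses at most $t\le n/3$ messages per round, at most $t$ robots are removed, and a single action is worth at most $1$. In every such failure model, near-optimal coordination turns out to be equivalent to *$k$-set agreement*. With unrestricted computation and message length, a protocol for $k$-set agreement yields the value $(c(k)-\varepsilon)\mathsf{OPT}-O(t\log n/\varepsilon)$, where $c(k)=1-(1-1/k)^k$. Conversely, an algorithm that always exceeds $c(k)\mathsf{OPT}+t$ on coverage instances with $\mathsf{OPT}=n$ solves $(k-1)$-set agreement. Hence, when $t\log n=o(n)$ and rounds are unrestricted, the best deterministic coefficient is one of $1,\frac34,\frac{19}{27},\dots$. For asynchronous teams that must tolerate $t$ crashes it is $c(t+1)$, which tends to $1-1/e$. We also give a deterministic polynomial-time algorithm with value $(1-1/e)\mathsf{OPT}-O(t^3\log n)$ in all these models. It needs a 2nd-order submodular objective whose expectation under independent actions is efficiently computable, as in image covering.

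## I. Introduction

Robot teams must divide sensing work among themselves while their radios and vehicles fail. Typical tasks are:

- *Mapping:* which views should drones take when walls block some of their messages?
- *Monitoring:* which regions should robots watch when a slow teammate looks the same as a dead one?
- *Tracking:* which targets should vehicles follow when one of them may be lost in mid-broadcast?

Each task asks the robots $\mathcal N=\{1,\dots,n\}$ to approach

$$\mathsf{OPT}=\max_{s_i\in\mathcal V_i,\ i\in\mathcal N} f(\{s_1,\dots,s_n\}), \tag{1}$$

where $f$ is monotone submodular and initially only robot $i$ knows its action set $\mathcal V_i$.

Xu and Tzoumas [1] bounded the loss due to decentralization in (1) by the information overlap between robots that are not neighbors. That loss vanishes on a complete network. Their deterministic algorithm RAG needs synchronous rounds and links that do not fail, and they left asynchrony, link failures and robot removals open.

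We show that failures create a second loss, which remains on a complete network and under unlimited computation. It is governed by the number $k$ of competing proposals that the team may be left with, through

$$c(k)\triangleq1-(1-1/k)^k .$$

| Failure model | Agreement number | Threshold |
|---|---|---|
| One unreliable broadcast per round | $2$ | $3/4$ |
| $t$ lost messages per robot and round | $t+1$ | $c(t+1)$ |
| Asynchronous, $t$ crashes | $t+1$ | $c(t+1)$ |
| Synchronous, $t$ crashes, $r$ rounds | $\lfloor t/r\rfloor+1$ | $c(\lfloor t/r\rfloor+1)$ |

**Table I. Best coefficient of $\mathsf{OPT}$ for deterministic algorithms.** Computation and message length are unrestricted, and $t\log n=o(n)$. The entries hold up to $\varepsilon$ and an additive loss $O(t\log n/\varepsilon)$. The last row holds up to the shift in $r$ given in Theorem 3.

**Related Work.** Centrally, the greedy algorithm achieves $1/2$ [3] and the continuous greedy achieves $1-1/e$ [4], which is optimal in polynomial time unless $\mathrm P=\mathrm{NP}$ [5]. The distributed algorithms in [1], [2], [6] use reliable links.

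Greedy choice with missing information is analyzed in [7], [8]. It can degrade to $1/(t+1)$, because each block of $t+1$ robots that miss one another may cover the same region. Recent work treats communication delays through randomized online learning [9], [10], the removal of selected actions [11], [12], and robust federated maximization [13]. We know of no earlier result that identifies the best ratio over all algorithms under adversarial message loss or asynchronous crashes.

In distributed computing, consensus is impossible with one asynchronous crash [14]. Its relaxation, $k$-set agreement [15], is well understood [16]–[20]. These results do not by themselves limit approximation, since robots need not agree on a plan in order to act well.

We use several known ideas: repeated averaging [21], pessimistic estimators [22], barycentric subdivision [23], and Feige's partition systems [5]. The constant $c(k)$ also arises as a query barrier for welfare maximization with $k$ bidders [24]. Our rounding is a many-solution analogue of submodular reconfiguration, for which [25] gives a $1/2$-approximate path between two solutions.

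**Contributions.** Under the assumptions of Section II, we prove the following.

**1. Agreement gives coordination.** If the robots can narrow their proposals to $k$, they can obtain $(c(k)-\varepsilon)\mathsf{OPT}-O(t\log n/\varepsilon)$ (Theorem 1). The main tool is a deterministic rounding that works although the robots never agree exactly on the point being rounded.

**2. Coordination gives agreement.** With three more rounds, an algorithm that beats $c(k)$ on large coverage instances narrows the proposals to $k-1$ (Theorem 2). Together these results give the threshold in every failure model (Theorem 3).

**3. Polynomial time.** For 2nd-order submodular objectives with efficiently computable expectations, failures leave the coefficient $1-1/e$ intact. They cost only an additive $O(t^3\log n)$ (Theorem 4).

## II. Distributed Submodular Maximization: A Fault-Tolerance Perspective

We use the notation:

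- $f(a\mid A)\triangleq f(A\cup\{a\})-f(A)$, and $[p]\triangleq\{1,\dots,p\}$.
- $\bot_i$ is a null action of robot $i$, whose marginal gain is always zero. A robot assigned $\bot_i$ executes any available action, which cannot decrease $f$.
- A *plan* contains one element of each $\mathcal V_i\cup\{\bot_i\}$. A *fractional plan* $x=(x_1,\dots,x_n)$ contains one distribution on each of these sets.
- $F(x)$ is the expectation of $f$ when the actions are drawn independently from $x$.
- $x[i\leftarrow a]$ is $x$ with $x_i$ replaced by the point mass at $a$.

**Agents.** Robot $i$'s input is a nonempty subset $\mathcal V_i$ of a finite universe of actions. The universes are disjoint. Ties are broken by a fixed order.

**Communication Network.** In each round, every robot broadcasts a message. We describe failures by who hears whom, as in [26].

**Definition 1 (Failure Model).** A *failure pattern* consists of:

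- for every robot $i$ and round $r$, the set $H_i^r\ni i$ of robots that $i$ hears, with $|H_i^r|\ge n-t$;
- a set $D$ of at most $t$ *removed* robots, whose actions are discarded.

A *failure model* is a nonempty set of patterns that is closed under deleting the first round.

Robots outside $D$ are *survivors*. A crashed robot is a removed robot that the others stop hearing. In the analysis it continues to receive and compute, so every robot's variables are always defined.

**Objective Function.** Throughout, $f$ is normalized, non-decreasing and submodular. Some results also use the following property, which is assumed in [1].

**Definition 2 (2nd-order Submodularity).** $f$ is *2nd-order submodular* if, for all disjoint $A,B,C$ and every $s$,

$$f(s\mid C)-f(s\mid A\cup C)\ \ge\ f(s\mid B\cup C)-f(s\mid A\cup B\cup C).$$

Weighted coverage functions have this property, since the left side is the weight covered by $s$ and $A$ but not by $C$.

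**Assumption 1.** The robots know $n$ and $t$, and $1\le t\le n/3$.

**Assumption 2.** Every action has $f(\{a\})\le1$. A robot can evaluate $f$ on any set of actions that it has received.

Thus value is measured in units of a known bound on one action, such as a camera's footprint. Changing or deleting one action changes $f$ by at most $1$, and so

$$\mathsf{OPT}\le n,\qquad |F(x)-F(y)|\le\|x-y\|_1. \tag{2}$$

**Problem 1.** After a prescribed number of rounds, each robot $i$ selects $s_i\in\mathcal V_i$. Write $S=\{s_i\}_{i\in\mathcal N}$ and $S_{\rm surv}=\{s_i\}_{i\notin D}$. Find an algorithm with *guarantee* $(\alpha,\beta)$, meaning that

$$f(S_{\rm surv})\ge\alpha\,\mathsf{OPT}-\beta$$

for all inputs and all patterns in the model.

Arbitrary removals force $\beta\ge\alpha t$, since $t$ robots may hold all the value. We ask for the best $\alpha$ when $\beta$ is small compared with $n$.

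**Definition 3 (Selection Protocol).** In a *selection protocol* on a finite set $W$, each robot starts with a value in $W$ and outputs some robot's starting value. We denote by $K$ the number of distinct outputs of survivors in an execution. The protocol solves *$k$-set agreement* if $K\le k$ in every execution.

## III. Agree, Average, Splice (AAS) Algorithm

AAS takes a selection protocol $\Pi$ on plans and a parameter $\varepsilon\in(0,1]$. Put

$$p=t+1,\qquad \rho=\frac t{n-t}\le\frac12,\qquad m=\left\lceil\frac{5\ln n}{\ln(1/\rho)}\right\rceil,\qquad \delta=n^{-3}.$$

Superscripts indicate which robot holds a vector. AAS uses three components.

**Averaging.** In an *averaging round*, each robot broadcasts a vector and replaces it by the mean of the vectors it hears.

**Lemma 1.** After an averaging round, all vectors lie in the convex hull of the previous ones. In any norm, their diameter is at most $\rho$ times the previous diameter.

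*Proof.* The first claim is immediate. If $|H|\ge|H'|\ge n-t$, the uniform distributions on $H$ and $H'$ have total variation distance $|H\setminus H'|/|H|\le\rho$. The difference of the two means is this distance times the difference of two points of the convex hull. ∎

**Nomination.** Suppose that each robot $i$ holds a fractional plan $x^i$. The *leaders* $1,\dots,p$ broadcast theirs, and every robot hears at least one leader. Robot $i$ sets $\lambda^i\in\mathbb R^p$ to the indicator vector of the first leader it hears, in index order.

The robots then run averaging rounds on the vectors $\lambda^i$. They attach $x^\ell$ to every message that gives leader $\ell$ positive weight. Hence $\lambda^i$ is a probability vector, and robot $i$ knows $x^\ell$ whenever $\lambda^i_\ell>0$.

**Splicing.** Let $\eta=1-e^{-\varepsilon}$. For a fractional plan $x$ and actions $s_1,\dots,s_j$ of the first $j$ robots, define

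$$Z_x(s_1,\dots,s_j)=\eta\,F(s_1,\dots,s_j,x_{j+1},\dots,x_n)+(\varepsilon-\eta)\,f(\{s_1,\dots,s_j\}).$$

A *chain* of length $j$ is a sequence $C=(Q_1\subseteq\dots\subseteq Q_j)$ of nonempty subsets of $[p]$. We define actions $R(j,Q)$ by induction on $j$, and write $s(C)=(R(1,Q_1),\dots,R(j,Q_j))$. With $\ell=\min Q$, set

$$R(j,Q)=\arg\min_{a\in\operatorname{supp}x^\ell_j}\ \sum_{C}\exp\big(-Z_{x^\ell}(s(C),a)\big). \tag{3}$$

The sum runs over the chains of length $j-1$ whose sets are contained in $Q$. For $j=1$, this is the empty chain alone. By induction, $R(j,Q)$ depends only on the vectors of the leaders in $Q$.

> **Algorithm 1: AAS, at robot $i$.**
>
> 1. Broadcast $\mathcal V_i$. Compute a best plan among those in which the unheard robots take null actions.
> 2. Run $\Pi$ on these plans. Let $x^i$ be the output, viewed as a fractional plan.
> 3. Run $m$ averaging rounds on $x^i$.
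> 4. Run the nomination, with $m$ averaging rounds, to obtain $\lambda^i$.
> 5. For $j\in[n]$, put $\theta_j=\frac{n+1-j}{(n+1)p}$ and $Q^i_j=\{\ell:\lambda^i_\ell>\theta_j\}$.
> 6. Select $s_i=R(i,Q^i_i)$.

Since $1/p>\theta_1>\dots>\theta_n>0$, the sets $Q^i_1,\dots,Q^i_n$ form a chain, and robot $i$ can compute its action.

**Remark 1 (Why Splicing Is Needed).** After line 3, the robots hold nearly equal fractional plans. Ordinary deterministic rounding may send nearly equal points to unrelated plans, and the failures would then decide which robot follows which plan. In (3), robot $j$'s action depends on one set of the chain and is chosen to work for all possible earlier sets. A small change in $\lambda$ therefore changes few actions.

## IV. Computation, Communication, and Memory Requirements of AAS

**Proposition 1 (Computation).** Outside $\Pi$, each robot solves one instance of (1) and makes $n^{O(t)}\max_j|\mathcal V_j|$ evaluations of $f$ and $F$.

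A chain is determined by the position, if any, at which each leader enters it. So there are at most $(n+1)^p$ chains of each length up to $n$, and (3) has at most $n2^p$ entries.

**Proposition 2 (Communication).** If $\Pi$ takes $r$ rounds, then AAS takes $r+2m+2$ rounds.

This is the total for lines 1–4. We always have $m=O(\log n)$, and $m=O(1)$ when $t\le n^{1-\gamma}$ for a fixed $\gamma>0$.

**Proposition 3 (Memory).** Outside $\Pi$, a message contains one action set, or at most $p$ fractional plans and $p$ weights.

This is immediate from Algorithm 1. AAS is much heavier than RAG, and its purpose is to attain the limit set by communication. Section VI reduces the computation to polynomial.

## V. Approximation Guarantee of AAS: Agreement vs. Near-Optimality Perspective

### A. The Agreement Number

**Definition 4.** The *agreement number* $k(r)$ of a failure model is the least $k$ such that, for every finite $W$, some deterministic $r$-round protocol solves $k$-set agreement on $W$.

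Adopting the value of the first leader heard shows that $k(r)\le t+1$ for all $r\ge1$. The next lemma, a standard sampling bound, explains the role of $c(k)$.

**Lemma 2.** Let $P_1,\dots,P_q$ be plans of value at least $B\ge0$. Let $x=\sum_\ell\mu_\ell P_\ell$ be a convex combination of them. Then

$$F(x)\ge\Big(1-\prod_\ell(1-\mu_\ell)\Big)B.$$

*Proof.* Independently for each $\ell$, let $T_\ell$ keep each action of $P_\ell$ independently with probability $\mu_\ell$. For fixed $A$, adding the actions one at a time and using submodularity gives

$$\mathbb E f(A\cup T_\ell)-f(A)\ge\mu_\ell\big(f(A\cup P_\ell)-f(A)\big)\ge\mu_\ell(B-f(A)).$$

Hence $T=\bigcup_\ell T_\ell$ satisfies $B-\mathbb Ef(T)\le B\prod_\ell(1-\mu_\ell)$.

Now replace, one robot at a time, robot $i$'s part of $T$ by an independent draw from $x_i$. Given the other robots' actions $A$, the old part has expected gain at most $\sum_\ell\mu_\ell f(P_\ell(i)\mid A)$. This is the expected gain of the new draw, so $F(x)\ge\mathbb Ef(T)$. ∎

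### B. Approximation Guarantee of AAS

**Theorem 1 (Agreement Gives Coordination).** Under Assumptions 1–2, every execution of AAS satisfies

$$f(S_{\rm surv})\ \ge\ (c(K)-\varepsilon)\,\mathsf{OPT}-\frac{10\,t\ln n}{\varepsilon},$$

where $K$ is the number of distinct plans that survivors output in line 2.

*Proof of Theorem 1.* We use robot 1 as a reference, whether or not it survives.

*Step 1: the fractional plan is good.* Each plan from line 1 has value at least $\mathsf{OPT}-t$. After the first averaging round, the outputs of removed robots have total weight at most $\rho$ in every vector. Later rounds preserve this. So the survivors' $K$ plans have total weight at least $1-\rho$ in $x^1$.

By the AM–GM inequality, the product in Lemma 2 is at most

$$\Big(1-\frac{1-\rho}K\Big)^K\le1-c(K)+\rho.$$

Since $\rho\,\mathsf{OPT}\le\rho n\le 3t/2$, we obtain

$$F(x^1)\ge c(K)\,\mathsf{OPT}-3t. \tag{4}$$

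This bound is trivial when $\mathsf{OPT}<t$. By Lemma 1, the vectors $x^i$ have $\ell_1$-diameter at most $2n\cdot n^{-5}\le\delta$.

*Step 2: a one-step inequality.* Fix $x$ and $s=(s_1,\dots,s_{j-1})$. Put

$$g(a)=F(s,a,x_{j+1},\dots,x_n)-F(s,\bot_j,x_{j+1},\dots,x_n),\qquad \bar g=\mathbb E_{a\sim x_j}g(a).$$

Submodularity gives $0\le g(a)\le f(a\mid s)\le1$. Since $\varepsilon\ge\eta$,

$$Z_x(s,a)-Z_x(s)=\eta\,(g(a)-\bar g)+(\varepsilon-\eta)f(a\mid s)\ge\varepsilon g(a)-\eta\bar g.$$

Convexity gives $e^{-\varepsilon g}\le1-\eta g$ for $g\in[0,1]$. Therefore

$$\mathbb E_{a\sim x_j}\,e^{-Z_x(s,a)}\le e^{-Z_x(s)}\,e^{\eta\bar g}(1-\eta\bar g)\le e^{-Z_x(s)}. \tag{5}$$

*Step 3: every chain gives a good plan.* Write $Z=Z_{x^1}$. By (2), $|Z-Z_{x^\ell}|\le\delta$ for every leader $\ell$. The minimum in (3) is at most the average over $a\sim x^\ell_j$. So (5) gives, for all $j$ and $Q$,

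$$\sum_Ce^{-Z(s(C),R(j,Q))}\le e^{2\delta}\sum_Ce^{-Z(s(C))}, \tag{6}$$

where $C$ ranges as in (3). Define

$$\Phi_j=\sum_{Q_1\subseteq\dots\subseteq Q_n}e^{-Z(s(Q_1,\dots,Q_j))},$$

with the sum taken over all chains of length $n$.

Fix the suffix $(Q_j,\dots,Q_n)$. The possible prefixes are exactly the chains in (6) with $Q=Q_j$. Summing (6) over the suffixes gives $\Phi_j\le e^{2\delta}\Phi_{j-1}$.

Now $\Phi_0\le(n+1)^pe^{-\eta F(x^1)}$, and each term of $\Phi_n$ has the form $e^{-\varepsilon f(s(C))}$. Also $2n\delta\le1$ and $\eta/\varepsilon\ge1-\varepsilon$. Hence every chain $C$ of length $n$ satisfies

$$f(s(C))\ge(1-\varepsilon)F(x^1)-\frac{p\ln(n+1)+1}{\varepsilon}. \tag{7}$$

*Step 4: the robots nearly follow one chain.* For each leader $\ell$, the numbers $\lambda^i_\ell$ lie in a closed interval of length at most $n^{-5}$. Consecutive thresholds $\theta_j$ are more than $n^{-2}$ apart, so this interval contains at most one threshold.

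If $Q^j_j\ne Q^1_j$, then $\theta_j$ lies in one of these $p$ intervals. So $S$ differs from $s(Q^1_1,\dots,Q^1_n)$ at no more than $p$ robots. Removals cost at most $t$ more. With (4) and (7), this gives

$$f(S_{\rm surv})\ge(c(K)-\varepsilon)\mathsf{OPT}-(4t+p)-\frac{p\ln(n+1)+1}\varepsilon .$$

The theorem follows from $p\le2t$, $n\ge3$ and $\varepsilon\le1$. ∎

### C. A Matching Converse

**Theorem 2 (Coordination Gives Agreement).** Let Assumption 1 hold. Let $\mathcal A$ be any $r$-round algorithm for Problem 1, and let $W$ be finite. There are a coverage function $f$ with singleton values $1$ and an $(r+3)$-round selection protocol on $W$ with the following property. In every execution, the protocol runs $\mathcal A$ once, on an instance with objective $f$, and

$$\mathsf{OPT}=n,\qquad f(S)\le c(K)\,n+t.$$

This holds even if all robots know $f$ in advance.

*Proof of Theorem 2.* Robot $i$'s universe is $\{i\}\times W$. Give $[n]^W$ the uniform measure of total mass $n$. Let action $(i,w)$ cover the points whose $w$-th coordinate is $i$. If a set $S$ contains $n_w$ actions with label $w$, then

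$$f(S)=n\Big(1-\prod_{w\in W}\big(1-\tfrac{n_w}n\big)\Big). \tag{8}$$

The protocol is as follows.

1. For two rounds, broadcast all known starting values. Let $L_i$ be the set of values that robot $i$ then knows.
2. Run $\mathcal A$ with $\mathcal V_i=\{i\}\times L_i$.
3. Broadcast the label of the selected action. Output a most frequent label among those heard.

Every output is a starting value.

Since $\sum_i|H_i^1|\ge n(n-t)$, some robot is heard in round 1 by at least $n-t>t$ robots. In round 2, everyone hears one of those robots. So some label belongs to every $L_i$, and (8) gives $\mathsf{OPT}=n$.

Let $n_w$ count the labels selected by all $n$ robots, and put $u=\max_wn_w/n$. Each robot undercounts each label by at most $t$. Therefore every output label $w$ has $n_w\ge un-t$. There are at least $K$ such labels, so

$$u\le\frac1K+\frac tn. \tag{9}$$

Put $\psi(z)=(1-z)^{1/z}$ for $z\in(0,1]$, so that $c(k)=1-\psi(1/k)$. If $u<1$, concavity of $\ln(1-z)$ gives $1-z\ge(1-u)^{z/u}$ for $0\le z\le u$. Multiplying over the labels in (8) gives $f(S)\le n(1-\psi(u))$. This bound also holds when $u=1$.

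For $0<z<1$,

$$0\le-\psi'(z)=\psi(z)\sum_{j\ge2}\frac{j-1}jz^{j-2}\le\frac{\psi(z)}{1-z}\le1.$$

Thus $\psi$ is decreasing and 1-Lipschitz. By (9), $\psi(u)\ge\psi(1/K)-t/n$, which proves the claim. ∎

### D. The Threshold

**Theorem 3 (Threshold in Every Failure Model).** Let Assumptions 1–2 hold, and let computation and message length be unrestricted. For every failure model, every $r\ge1$ and every $\varepsilon\in(0,1]$:

1. Some deterministic algorithm with $r+2m+2$ rounds has guarantee $\big(c(k(r))-\varepsilon,\ 10t\ln n/\varepsilon\big)$.
2. If a deterministic $r$-round algorithm has guarantee $(\alpha,\beta)$, even just for coverage functions, then

$$\alpha\le c(k(r+3))+\frac{\beta+t}n .$$

*Proof of Theorem 3.* The function $c$ is decreasing. The model is closed under deleting initial rounds, so each subroutine runs under a pattern of the model.

For the first claim, apply Theorem 1 with a protocol for $k(r)$-set agreement. For the second, choose $W$ such that every deterministic $(r+3)$-round selection protocol on $W$ has an execution with $K\ge k(r+3)$. Apply Theorem 2 to such an execution. ∎

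When $t\log n=o(n)$ and rounds are unrestricted, the two bounds meet at $c(\min_rk(r))$. In particular, no failure model has a threshold strictly between $3/4$ and $1$.

To obtain Table I, we use three classical results on deterministic protocols:

- Asynchronous message passing with $t<n$ crashes cannot solve $t$-set agreement on $t+1$ values [16]–[18].
- With $t$ synchronous crashes and $n\ge t+k+1$, $k$-set agreement takes exactly $\lfloor t/k\rfloor+1$ rounds. Flooding the least known value attains this bound [19].
- Consensus is impossible if, in every round, the broadcast of one arbitrary robot may be lost at any receivers [20].

**Corollary 1.** Under Assumptions 1–2, the agreement numbers are as in Table I. In an asynchronous network with at most $t$ crashes, AAS has guarantee $(c(t+1)-\varepsilon,\ 10t\ln n/\varepsilon)$. Moreover, every deterministic asynchronous algorithm that terminates despite $t$ crashes has a *crash-free* execution, on a coverage instance, with

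$$\mathsf{OPT}=n,\qquad f(S)\le c(t+1)\,n+t.$$

*Proof.* The first and last rows follow from the cited results and from $k(r)\le t+1$. For the last row, note that $r\ge\lfloor t/k\rfloor+1$ is equivalent to $k\ge\lfloor t/r\rfloor+1$.

An asynchronous network simulates rounds by waiting for $n-t$ messages of each round. The resulting execution extends to a failure pattern if crashed robots are taken to hear everyone in the rounds they never finish. This transfers Theorem 1, with $K\le t+1$. It also shows that $t$-set agreement is impossible under $t$ arbitrary losses per robot and round, even when $D=\emptyset$.

Finally, apply the construction of Theorem 2 to an asynchronous algorithm, waiting for $n-t$ messages in each added round. Some execution has $t+1$ distinct outputs. These appear in a finite prefix. Extend that prefix to a crash-free execution by treating the crashed robots as slow. The proof of Theorem 2 applies unchanged to this execution. ∎

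**Remark 2 (Randomization).** Theorems 1 and 2 hold execution by execution, so they also apply to randomized protocols. The values in Table I are for deterministic algorithms only, since randomization permits asynchronous consensus with probability one [27].

## VI. A Polynomial-Time Variant for 2nd-order Submodular Objectives

AAS solves (1) exactly, and its table (3) is exponential in $t$. We now remove both costs for the function class of [1].

**Theorem 4.** Let Assumptions 1–2 hold, and let $f$ be 2nd-order submodular. In every failure model:

1. A deterministic algorithm achieves
$$f(S_{\rm surv})\ge(1-1/e)\,\mathsf{OPT}-O(t^3\log n).$$
It uses $O(n^2)$ rounds, and a number of arithmetic operations and evaluations of $F$ that is polynomial in $\sum_i|\mathcal V_i|$. The degree of the polynomial does not depend on $t$.
2. With unrestricted computation, a deterministic algorithm achieves $c(k(r))\,\mathsf{OPT}-O(t^3\log n)$ in $r+O(nt)$ rounds.

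For an explicitly given coverage function, $F$ has a closed form. For fixed $t$, the coefficient $1-1/e$ is then optimal in polynomial time unless $\mathrm P=\mathrm{NP}$ [5], because taking disjoint copies of an instance makes the additive term negligible.

The new rounding fixes robots gradually, by moves that barely interfere with one another. For an action $a$ of robot $i$, write

$$\partial_aF(x)=F(x[i\leftarrow a])-F(x[i\leftarrow\bot_i]).$$

### A. Moves That Tolerate Other Moves

**Lemma 3.** Let $f$ be 2nd-order submodular, and let $x$ be a fractional plan. Let $B$ be a set of at most $b$ actions, where $b\ge1$, and let $J$ be the robots that own them. Let $E$ be a nonempty set of robots disjoint from $J$. With polynomially many evaluations of $F$, one can find $i\in E$ and $a\in\operatorname{supp}x_i$ such that:

1. $F(y[i\leftarrow a])\ge F(y)-2b/|E|$ whenever $y$ agrees with $x$ outside $J$ and each $y_j$, $j\in J$, is a mixture of $x_j$ and actions in $B$.
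2. If $x_i$ gives probability at least $1-1/n$ to some action, that action is $a$.

*Proof.* If some robot in $E$ has an action of probability at least $1-1/n$, take that robot and action. The loss is at most $1/n\le2b/|E|$. Otherwise the second claim is vacuous, and we argue by averaging.

Let $z$ be $x$ with the robots in $J$ set to null. Let $\nu$ be the sum of the distributions $x_j$, $j\in J$, and of unit masses on the actions in $B$. Its total mass is at most $2b$, and it dominates every admissible $y_j$, $j\in J$.

For an action $a$ of a robot $i\notin J$ and an action $e$ of a robot $j\in J$, put

$$\omega(a,e)=\partial_aF(z)-\partial_aF(z[j\leftarrow e])\ge0.$$

By Definition 2, several actions together reduce a marginal gain by at most the sum of their separate reductions, as in [28]. Hence

$$\partial_aF(z)-\sum_e\nu(e)\,\omega(a,e)\ \le\ \partial_aF(y)\ \le\ \partial_aF(z).$$

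It follows that $F(y[i\leftarrow a])-F(y)$ is at least

$$\sigma(a)\triangleq\partial_aF(z)-\mathbb E_{a'\sim x_i}\partial_{a'}F(z)-\sum_e\nu(e)\,\omega(a,e),$$

which does not depend on $y$.

Let $T=\{s_i\}_{i\notin J}$ be drawn from $z$, and let $T_{<i}$ and $T_{\le i}$ be its prefixes in index order. For each $e$,

$$\begin{aligned}\sum_{i\notin J}\mathbb E_{a\sim x_i}\omega(a,e)&=\mathbb E\sum_{i\notin J}\big[f(e\mid T\setminus\{s_i\})-f(e\mid T)\big]\\&\le\mathbb E\sum_{i\notin J}\big[f(e\mid T_{<i})-f(e\mid T_{\le i})\big]\ \le\ 1.\end{aligned}$$

The equality uses the symmetry of second differences. The first inequality is Definition 2, and the last sum telescopes.

Thus $\sum_{i\in E}\mathbb E_{a\sim x_i}\sigma(a)\ge-2b$. A pair $(i,a)$ that maximizes $\sigma$ satisfies the first claim. ∎

### B. Selecting Moves Continuously

The *tokens* of level $0$ are the leaders. A token of level $h+1$ is a set of at least two tokens of level $h$. Its *descendants* are its members, their members, and so on.

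Given a probability vector $\lambda$ on $[p]$, put $\lambda^{(0)}=\lambda$. For a nonempty set $Q$ of level-$h$ tokens, define

$$\operatorname{gap}(Q)=\Big(\min_{\tau\in Q}\lambda^{(h)}_\tau-\max_{\tau\notin Q}\lambda^{(h)}_\tau\Big)^+,$$

where an empty maximum is $0$. Set $\lambda^{(h+1)}_Q=\operatorname{gap}(Q)$ when $|Q|\ge2$. A level-$h$ token $\tau$ is *visible* if $\lambda^{(h)}_\tau>0$. Its *strength* is

$$\phi_\tau(\lambda)=\min\{1,\ 2p^p\operatorname{gap}(\{\tau\})\}.$$

**Lemma 4.** Let $L=2(2p)^p$.

1. At most $p^2$ tokens are visible, and the descendants of a visible token are visible.
2. At most $p$ tokens have positive strength. They are visible, and of any two, one is a descendant of the other.
3. Each $\phi_\tau$ is $L$-Lipschitz in $\|\cdot\|_\infty$.
4. Some token has strength $1$ at every probability vector $\lambda'$ with $\|\lambda'-\lambda\|_\infty\le1/L$.

*Proof.* The sets of positive gap are the nonempty superlevel sets of $\lambda^{(h)}$ at positive heights. They are nested and lie in the support of $\lambda^{(h)}$. So the support shrinks at each level, and level $h$ has at most $p-h$ visible tokens. This gives the first claim.

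At most one of the nested sets is a singleton. Its element belongs to every visible token of the next level. This gives the second claim.

Each level at most doubles the Lipschitz constant, and only levels $0,\dots,p-1$ contain visible tokens. So $2p^p\operatorname{gap}(\{\tau\})$ is $L$-Lipschitz, which gives the third claim.

Finally, $M_h=\max_\tau\lambda^{(h)}_\tau$ is the sum of at most $p$ gaps. So either a singleton has gap at least $M_h/p$, or $M_{h+1}\ge M_h/p$. We have $M_0\ge1/p$, and at level $p-1$ the singleton gap equals $M_{p-1}$. Hence some token has $2p^p\operatorname{gap}(\{\tau\})\ge2$. At $\lambda'$, this quantity is still at least $1$. ∎

### C. Proof of Theorem 4

If $t^3\ge n$, both guarantees are trivial by (2). So assume $t^3<n$, in which case $m=O(1)$.

**Rounding.** Suppose that the robots hold fractional plans $x^i$ of $\ell_1$-diameter at most $\delta$. Put $\gamma_u=(n-u)\delta$. For $u=n,n-1,\dots,2p^2+1$, they perform the following step.

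1. Run the nomination for $O(t)$ rounds, so that the vectors $\lambda^i$ have $\ell_\infty$-diameter at most $\delta/(4pL)$.
2. Assign moves to the visible tokens, in order of level. Token $\tau$ uses the vector $x^\ell$ of the least leader among itself and its descendants. Let $U$ be the set of robots $j$ with $\max_ax^\ell_j(a)<1-\gamma_u$.
   - If $|U|<u$, then $\tau$ has no move.
   - Otherwise its move $(j,a)$ is given by Lemma 3. Here $B$ consists of the actions in its descendants' moves, $b=p^2$, and $E=U\setminus J$.
3. Robot $i$ applies the moves in order of level. The move $(j,a)$ of token $\tau$ replaces $x^i_j$ by $(1-\phi)x^i_j+\phi\mathbf 1_a$, where $\phi=\phi_\tau(\lambda^i)$.
4. Run one averaging round on the $x^i$.

At the end, robot $i$ selects the most likely action of $x^i_i$.

A token's move depends only on $u$, the token, and the vectors of its leaders. So all robots that see the token compute the same move. By Lemma 4, the moves to which one robot gives positive strength concern distinct robots. Each of them was chosen with all the earlier ones in its set $B$.

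*The vectors stay close.* After item 3, the distance between the vectors of robots $i$ and $i'$ is at most

$$\delta+2\sum_\tau|\phi_\tau(\lambda^i)-\phi_\tau(\lambda^{i'})|\le\delta+2\cdot2p\cdot L\cdot\frac{\delta}{4pL}=2\delta.$$

Item 4 restores diameter $\delta$ and moves each vector by at most $2\delta$.

*Little value is lost.* Apply Lemma 3 to the token's vector, modified by the same earlier moves that robot 1 made. This point is within $\delta$ of robot 1's current vector. So each move lowers $F(x^1)$ by at most

$$\frac{2p^2}{u-p^2}+2\delta\le\frac{4p^2}u+2\delta.$$

Each step has at most $p$ moves. The total loss, including the averaging, is at most

$$4p^3\ln n+n(2p+2)\delta\le4p^3\ln n+1.$$

*The vectors become nearly integral.* Call robot $j$ *$\gamma$-settled* if one action $a$ has $x^i_j(a)\ge1-\gamma$ for all $i$. For $\gamma\le1/n$, a $\gamma$-settled robot remains so. Indeed, by Lemma 3 it is moved only toward $a$, and averaging preserves the property.

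We claim that at least $n-u$ robots are $\gamma_u$-settled before step $u$. This is trivial for $u=n$. For the induction, Lemma 4 provides a token of strength $1$ at every robot.

- If this token has no move, then at least $n-u+1$ robots lie outside its set $U$. They are all $\gamma_{u-1}$-settled, because $\gamma_{u-1}=\gamma_u+\delta$.
- If it has a move $(j,a)$, then $j\in U$, so $j$ was not $\gamma_u$-settled. After the step, $x^i_j=\mathbf 1_a$ for every $i$.

In both cases the claim holds for $u-1$. At the end, all but $2p^2$ robots are $n^{-2}$-settled. So $S$ differs from a draw of the final $x^1$ in at most $2p^2+1$ actions in expectation. Therefore

$$f(S_{\rm surv})\ge F(x^1_{\rm initial})-4p^3\ln n-2p^2-2-t. \tag{10}$$

The rounding takes $O(nt)$ rounds and polynomial work. Running it after lines 1–3 of AAS, and using (4), proves part 2.

**Finding the fractional plan.** For part 1, we interleave the continuous greedy [4] with averaging. The robots broadcast their action sets, start from the all-null plan, and make $T=n^2$ steps.

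In each step, robot $i$ considers every robot $j$ whose action set it heard. It shifts mass $1/T$ from $\bot_j$ to an action $a\in\mathcal V_j$ that maximizes $\partial_aF(x^i)$. Then $m$ averaging rounds restore diameter $\delta$.

Regard $F$ as a function of the non-null coordinates. Its first and second partial derivatives are at most $1$ in absolute value. Let $d^i$ be the indicator vector of the actions chosen by robot $i$. For an optimal plan $\{o_j\}$, submodularity gives

$$\sum_j\partial_{o_j}F(x^i)\ge\mathsf{OPT}-F(x^i).$$

Robot $i$ missed at most $t$ action sets. So, with $x=x^1$,

$$\langle\nabla F(x),d^i\rangle\ge\mathsf{OPT}-t-F(x)-(n+1)\delta .$$

Robot 1's next vector is $x^+=x+d/T+z$, where $d$ is a convex combination of the $d^i$ and $\|z\|_1\le\delta$. Taylor's formula gives

$$\begin{aligned}F(x^+)-F(x)&\ge\frac{\mathsf{OPT}-t-F(x)-(n+1)\delta}T-\delta-\frac12\Big(\frac nT+\delta\Big)^2\\&\ge\frac{\mathsf{OPT}-t-2-F(x)}T .\end{aligned}$$

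After $T$ steps, $F(x^1)\ge(1-1/e)\mathsf{OPT}-t-2$. Combining this with (10) proves part 1. ∎

**Remark 3 (Sparse and Disconnected Networks).** The asynchronous guarantees hold on every $(t+1)$-vertex-connected undirected network, since the survivors can relay each other's broadcasts.

Suppose instead that the team is split into $g$ isolated squads, each of which satisfies our assumptions. Let $f$ be 2nd-order submodular. As in [1], let $\mathsf{coin}_i$ be the largest value of $f(\{s_i\})-f(s_i\mid A)$, over $s_i\in\mathcal V_i$ and over action choices $A$ of the robots outside $i$'s squad.

Order the survivors squad by squad. By Definition 2, the earlier squads reduce robot $i$'s marginal gain by at most $\mathsf{coin}_i$, which is the argument of [1]. The squads' optima sum to at least $\mathsf{OPT}$. So running Theorem 4 in each squad gives

$$f(S_{\rm surv})\ge(1-1/e)\,\mathsf{OPT}-\sum_i\mathsf{coin}_i-O(g\,t^3\log n).$$

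## VII. Conclusion

**Summary.** Consider large teams with small individual contributions and at most $t$ missed messages per robot and round. For them, deterministic submodular coordination and set agreement determine one another, and agreement number $k$ corresponds to the coefficient $1-(1-1/k)^k$. Tolerating one asynchronous crash can cost a quarter of the optimum, even in executions where no robot crashes. As $t$ grows, the threshold approaches $1-1/e$ without any complexity assumption. For 2nd-order submodular objectives with efficiently computable $F$, the coefficient $1-1/e$ is attained in polynomial time.

**Future Work.** Our guarantees are informative only when $\mathsf{OPT}$ is large compared with the additive term. We do not know whether the factor $\log n$ can be removed from Theorem 1, which would extend the threshold to all $t=o(n)$. It is also open whether the thresholds can be reached with the short, neighbor-only messages of RAG.
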